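# An Exact Small Phase Theorem for Time-Varying Uncertainty with Rate Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable MIMO LTI system in feedback with a block-diagonal, causal, linear time-varying uncertainty. Each block is full, has arbitrary order and gain, and is driven by a nonzero block row of the system. Its phases lie in a given sector of width less than $\pi$ with zero in its interior, and its relative rates of growth and decay obey given bounds. We obtain a necessary and sufficient frequency-domain condition for all such loops to be stable with a prescribed closed-loop gain bound. The condition is exact for all positive rate bounds, finite or infinite. Its multipliers come from analytic functions of two variables with nonnegative real part, and its failure is always witnessed by a finite-dimensional periodic uncertainty. For one block with a symmetric sector and a growth bound only, and a frequency-wise sectorial system without phase lead, uniform robust stability is decided by an explicit curve on the phase plot. We also obtain an exact condition, without rate bounds, when phase is defined by real and reactive power.

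## 1. Introduction

A small loop gain protects a feedback system against time-varying perturbations as well as time-invariant ones. A phase margin behaves differently. A damped oscillator is stable for every constant positive stiffness, yet a periodic positive stiffness can destabilize it. A phase theory should therefore say how much time variation a given phase response can tolerate.

Chen, Wang, Khong and Qiu [5] defined the phase response of MIMO linear time-invariant (LTI) systems and proved a small phase theorem, which compares two systems one frequency at a time. They also interpreted the phases in the time domain, but only for systems whose phase response over all positive frequencies spans at most $\pi$. That interpretation led to a sufficient stability condition for nonlinear systems [4]. Necessity and structured versions of phase conditions have since been studied for matrices and LTI uncertainty [9, 15, 18, 19]. These results do not determine what remains of the frequency-wise theorem when the uncertainty varies with time.

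For gain-bounded uncertainty, the two extreme cases are understood. Constant scalings are exact for arbitrarily fast variation [12, 16], and frequency-dependent scalings are exact for arbitrarily slow variation [14]. Related converses cover self-adjoint operators that need not be causal [13] and sets described by an integral quadratic constraint (IQC) [8]. For a prescribed rate there are many sufficient conditions, from the classical criteria for a gain with bounded logarithmic derivative [3, 6, 17] to IQC tests [7, 10]. We know of no matching converse at a prescribed rate.

This paper gives an exact condition for phase-bounded uncertainty at every rate. Theorem 4.1 finds all time-invariant quadratic inequalities with bounded continuous weights that the uncertainty satisfies. Theorem 4.2 deduces the exact worst-case closed-loop gain.

A special case shows the form of the answer. Let $G$ be frequency-wise sectorial with no phase lead. Let a single uncertainty block have phases in $[-\theta,\theta]$, where $0<\theta<\pi/2$, and relative growth rate at most $2a$. Then the loop is uniformly robustly stable if and only if
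$$
\underline\phi(G(j\omega))>-\frac\pi2-\Big(1-\frac{2\theta}\pi\Big)\arctan\frac\omega a,\qquad 0\le\omega<\infty .
$$
At each positive frequency, the right side moves from the small phase bound $-\pi+\theta$ to the passivity bound $-\pi/2$ as $a$ increases from $0$ to $\infty$.

The proofs use convex separation as in [12], sinusoidal test signals as in [14], and a homotopy as in [11]. Two further ideas make the prescribed rate tractable. First, phases are invariant under congruence, which reduces the choice of a worst uncertainty to a scalar problem dual to Agler's interpolation theorem [1]. Second, a filter whose Nyquist plot stays close to $[0,1]$ makes that uncertainty causal without violating its phase or rate bounds.

Section 2 defines the uncertainty and the multipliers. Section 3 constructs periodic systems. Section 4 proves the main theorems, and Section 5 interprets them through the phase response. Section 6 treats real and reactive power, and Section 7 concludes.

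## 2. Phases and Rates of Time-Varying Systems

A matrix $C$ is *sectorial* if its numerical range omits $0$. Then $C=T^*DT$ with $D$ diagonal unitary, and the arguments of the diagonal entries of $D$ are its phases $\phi_i(C)$. The extreme phases $\underline\phi(C)$ and $\overline\phi(C)$ are the angles of the rays supporting the numerical range. A matrix is *(strictly) accretive* if its Hermitian part is positive semidefinite (definite).

A system $G\in\mathcal{RH}_\infty^{n\times n}$ is *frequency-wise sectorial* if $G(j\omega)$ is sectorial for all $\omega\in[0,\infty]$. Following [5], we include in this term the convention that $G(0)$ is strictly accretive, and we continue the phases from $\omega=0$. The interval they cover on $[0,\infty]$ is $\Phi_\infty(G)$.

Let $\mathcal L_2=\mathcal L_2(\mathbb R,\mathbb C^n)$, with inner product conjugate-linear in its first argument. A *system* is a bounded causal linear operator on $\mathcal L_2$ that maps real signals to real signals. We identify a function of $\omega$ with its Fourier multiplier, which need not be causal. Let $U_\tau$ be the delay by $\tau$, and put $\Delta_\tau=U_\tau^*\Delta U_\tau$.

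Fix $\alpha<0<\beta$ with $\beta-\alpha<\pi$, and set
$$
\gamma=\frac{\alpha+\beta}2,\qquad \theta=\frac{\beta-\alpha}2,\qquad R=e^{-j\gamma\,\mathrm{sgn}\,\omega},\qquad S_\theta=\{te^{j\varphi}:t\ge0,\ |\varphi|\le\theta\}.
$$
Thus $|\gamma|<\theta<\pi/2$. For a symmetric sector, $R=I$.

**Definition 2.1.** A system $\Delta$ *has phases in* $[\alpha,\beta]$ if $\langle u,R\Delta u\rangle\in S_\theta$ for all $u\in\mathcal L_2$. For $a,b\in(0,\infty]$, the cone $\mathfrak D(\alpha,\beta;a,b)$ consists of the systems $\Delta$ for which
$$
\Delta,\qquad e^{2a\tau}\Delta-\Delta_\tau,\qquad e^{2b\tau}\Delta_\tau-\Delta
$$
have phases in $[\alpha,\beta]$ for all $\tau\ge0$.

Here and below, any condition, term or variable involving an infinite $a$ or $b$ is omitted.

For an LTI system, the definition says that the numerical range of $\Delta(j\omega)$ lies in the sector $[\alpha,\beta]$ for $\omega>0$, and the rate conditions are automatic. For a symmetric sector and a smooth bounded gain $k(t)>0$, it says that $-2b\le\dot k/k\le2a$.

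In general, there are unique self-adjoint $P_\pm$ with
$$
R\Delta=e^{j\theta}P_++e^{-j\theta}P_- .
$$
Since $R$ commutes with delays, the definition amounts to
$$
P_\pm\ge0,\qquad e^{-2b\tau}P_\pm\le U_\tau^*P_\pm U_\tau\le e^{2a\tau}P_\pm\quad(\tau\ge0). \tag{2.1}
$$
So the complex power drawn by an input has two nonnegative components, one along each edge of the sector. As the input is delayed, each component grows at relative rate at most $2a$ and decays at relative rate at most $2b$.

We now define the multipliers. Let $\mathbb C_+$ be the open right half plane, and put
$$
\mathfrak F=\{\omega\mapsto f(a+j\omega,\ b-j\omega):\ f\text{ analytic on }\mathbb C_+^2,\ \mathrm{Re}\,f\ge0\}.
$$
For $\Omega\subset\mathbb R$, let $\mathfrak M_\Omega$ be the set of functions $m$ on $\Omega$ such that $e^{j\theta}m$ and $e^{-j\theta}m$ are each the restriction of a member of $\mathfrak F$. Write $\mathfrak M=\mathfrak M_{\mathbb R}$. We shall use three elementary properties.

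1. $\mathfrak M_\Omega$ is a convex cone of functions with values in $S_{\pi/2-\theta}$. By the minimum principle, a nonzero member has no zeros.
2. If $\Omega=-\Omega$, then $\mathfrak M_\Omega$ is invariant under $m^\sharp(\omega)=\overline{m(-\omega)}$.
3. For finite $\Omega$, the cone $\mathfrak M_\Omega$ is closed. Suppose that $\Omega_1\subset\Omega_2\subset\cdots$ have dense union and that $m_q\in\mathfrak M_{\Omega_q}$ is bounded at a point of $\Omega_1$. Then a subsequence converges pointwise on the union to a member of $\mathfrak M$.

Both parts of property 3 follow from Montel's theorem, applied to the two analytic extensions.

**Lemma 2.2.** If $\Delta\in\mathfrak D(\alpha,\beta;a,b)$, $m\in\mathfrak M$ and $u,mu\in\mathcal L_2$, then $\mathrm{Re}\langle mu,R\Delta u\rangle\ge0$.

*Proof.* Let $P=P_\pm+\epsilon I$ with $\epsilon>0$, and give $\mathcal L_2$ the equivalent norm $\|u\|_P^2=\langle u,Pu\rangle$. The operator $P$ also satisfies (2.1). Hence $e^{-a\tau}U_\tau$ and $e^{-b\tau}U_{-\tau}$ are contraction semigroups in this norm. With $c(x)=(1-x)/(1+x)$, their Cayley transforms
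$$
Z_1=c(a+j\omega),\qquad Z_2=c(b-j\omega)
$$
are commuting contractions.

Let $g=e^{\mp j\theta}m=f(a+j\omega,b-j\omega)$. The function $F(z_1,z_2)=c(f(c(z_1),c(z_2)))$ is analytic and bounded by $1$ on the bidisk. Andô's inequality [2] bounds the norm of a polynomial in two commuting contractions by its supremum on the bidisk. It gives $\|F(tZ_1,tZ_2)\|_P\le1$ for $0<t<1$.

As $t\to1$, the symbols converge boundedly to $c(g)$, so $\|c(g)\|_P\le1$. Applying $c(g)$ to $(1+g)u$ yields $\mathrm{Re}\langle gu,Pu\rangle\ge0$. Let $\epsilon\to0$ and add the two cases. ∎

On a finite set, membership in $\mathfrak F$ is a linear matrix inequality (LMI).

**Lemma 2.3 (Agler; see [1]).** Let finitely many $\omega_k\in\mathbb R$ and $g_k\in\mathbb C$ be given. There is $g\in\mathfrak F$ with $g(\omega_k)=g_k$ if and only if there are positive semidefinite $K^0,K^1,K^2$ with
$$
\bar g_k+g_l=K^0_{kl}+(2a-j\omega_k+j\omega_l)K^1_{kl}+(2b+j\omega_k-j\omega_l)K^2_{kl}. \tag{2.2}
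$$

This is the bidisk interpolation theorem after Cayley transformations, or Pick's theorem if one variable is omitted. If $a$ or $b$ is finite, $K^0$ can be absorbed into another term, because Cauchy matrices are positive semidefinite. Repeated frequencies and the case $a=b=\infty$ are also covered. In those cases the relevant $2\times2$ submatrix of (2.2) is positive semidefinite with determinant $-|g_k-g_l|^2$, so $g_k=g_l$.

## 3. Periodic Systems with Prescribed Responses

We next show that the inequalities of Lemma 2.2, on finite frequency sets, are essentially the only restrictions on the response to a sum of sinusoids.

A *tone set* is a family $(\omega_k,u_k,y_k)$, $k=\pm1,\dots,\pm N$, with $\omega_k>0$ for $k>0$ and
$$
(\omega_{-k},u_{-k},y_{-k})=(-\omega_k,\bar u_k,\bar y_k).
$$
Frequencies may repeat. Let $\Omega$ be the set of frequencies and $r_k=e^{-j\gamma\,\mathrm{sgn}\,\omega_k}$. The tone set is *strict* if every $u_k$ is nonzero and
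$$
\mathrm{Re}\sum_k\overline{m(\omega_k)}\,r_k\,u_k^*y_k>0\qquad\text{for all nonzero }m\in\mathfrak M_\Omega. \tag{3.1}
$$

For a block matrix $X=[X_{kl}]$, put $\dot X=[j(\omega_k-\omega_l)X_{kl}]$, and let $R$ act as $\mathrm{diag}(r_kI)$. Call $X$ *admissible* if $X_{-k,-l}=\overline{X_{kl}}$ and the numerical ranges of
$$
RX,\qquad R(2aX-\dot X),\qquad R(2bX+\dot X) \tag{3.2}
$$
lie in the interior of $S_\theta$. The admissible matrices form a convex set, which contains $I$ because $|\gamma|<\theta$. Admissibility survives small changes of $X$ and of the frequencies that preserve their symmetry.

**Lemma 3.1.** For every strict tone set there is an admissible $X$ with $\sum_lX_{kl}u_l=y_k$ for all $k$.

*Proof.* Let $\mathcal P$ be the cone of Hermitian $2N\times2N$ matrices satisfying
$$
P\ge0,\qquad 2aP-\dot P\ge0,\qquad 2bP+\dot P\ge0 .
$$
The identity satisfies these inequalities strictly. The dual of $\mathcal P$ under the pairing $\sum_{k,l}H_{kl}P_{kl}$ is therefore the sum of the three individual dual cones. This sum is the set of right sides of (2.2).

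With $\mathbf 1$ the vector of ones, define the convex cone
$$
\mathcal K=\{B\mathbf 1:\ B=e^{j\theta}P_++e^{-j\theta}P_-,\ P_\pm\in\mathcal P\}.
$$
Suppose that $\mathrm{Re}\sum_k\bar m_kc_k\ge0$ for all $c\in\mathcal K$. For $g=e^{\pm j\theta}m$, this gives $\sum_{k,l}(\bar g_k+g_l)P_{kl}\ge0$ on $\mathcal P$. By Lemma 2.3, the $m_k$ are the values of a member of $\mathfrak M_\Omega$. Hence (3.1) places $(r_ku_k^*y_k)_k$ in the interior of $\mathcal K$.

For small $\delta>0$ we can thus choose $B$ of the above form with
$$
\sum_lB_{kl}=r_k(u_k^*y_k-\delta).
$$
The matrix $[\overline{B_{-k,-l}}]$ has the same form and the same row sums. After averaging, we may assume it equals $B$.

Put $p_k=u_k/|u_k|^2$ and $w_k=y_k-p_k(u_k^*y_k-\delta)$. Then $u_k^*w_k=\delta$, so
$$
D_k=\delta^{-1}w_kw_k^*+I-u_kp_k^*
$$
is positive definite and $D_ku_k=w_k$. Define
$$
X=[\,\bar r_k\,p_kB_{kl}p_l^*\,]+\mathrm{diag}(D_k).
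$$
This matrix has the required symmetry and maps $(u_l)$ to $(y_k)$.

The contributions of the first summand to (3.2) are congruences of $B$, $2aB-\dot B$ and $2bB+\dot B$, so their numerical ranges lie in $S_\theta$. The second summand contributes positive multiples of $\mathrm{diag}(r_kD_k)$, whose numerical range lies in the interior. ∎

The matrix $X$ transfers power between frequencies and has no causal structure. The next lemma supplies one.

**Lemma 3.2.** Suppose the $\omega_k$ are distinct and rational and $X$ is admissible. There is a finite-dimensional, exponentially stable, periodic $\Delta\in\mathfrak D(\alpha,\beta;a,b)$ whose steady-state response to $\sum_lu_le^{j\omega_lt}$ is $\sum_{k,l}X_{kl}u_le^{j\omega_kt}$.

*Proof.* The segment from $I$ to $X$ is admissible. So there are $\epsilon>0$ and a compact convex set $K$ in the interior of $S_\theta$ with the following property. For every complex $\lambda$ within $\epsilon$ of $[0,1]$, the matrices (3.2) formed from $I+\lambda(X-I)$ have numerical ranges in $K$.

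Take $J>8/(3\epsilon)$ and
$$
\psi(s)=\frac1J\sum_{i=1}^J\frac1{1+4^is}.
$$
Then $\psi(0)=1$, $\psi(\infty)=0$ and $0\le\mathrm{Re}\,\psi(j\xi)\le1$. Also
$$
|\mathrm{Im}\,\psi(j\xi)|\le\frac1J\sum_i\min\{4^i|\xi|,\ (4^i|\xi|)^{-1}\}\le\frac8{3J}<\epsilon .
$$

Let $E_k$ be multiplication by $e^{j\omega_kt}$. For $T>0$ define
$$
\Psi(s)=\psi(Ts)\prod_{k<l}\frac{s^2+(\omega_k-\omega_l)^2}{(s+|\omega_k-\omega_l|)^2},\qquad
\Delta=I+\sum_{k,l}(X-I)_{kl}\,E_k\Psi E_l^{-1}. \tag{3.3}
$$
This system is real, causal, finite-dimensional, exponentially stable and periodic. It has the stated response, because $\Psi(0)=1$ and $\Psi$ vanishes at the nonzero differences of the frequencies. The norm derivative $\dot\Delta$ of $\Delta_\tau$ at $\tau=0$ is $\sum_{k,l}\dot X_{kl}E_k\Psi E_l^{-1}$.

Choose $\xi_0>0$ smaller than half the least distance between two frequencies. Define $\Delta^\flat$ by replacing $\Psi$ in (3.3) with the multiplier $\psi(jT\xi)\mathbf 1_{|\xi|<\xi_0}$. The two multipliers differ uniformly by $o(1)$ as $T\to\infty$. Hence $\Delta-\Delta^\flat$ and $\dot\Delta-\dot\Delta^\flat$ tend to zero in norm.

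The bands $|\omega-\omega_k|<\xi_0$ are disjoint and omit $0$. Outside them, $\Delta^\flat$ is the identity. Inside them, it multiplies the vector $(\hat u(\omega_l+\xi))_l$ by $I+\psi(jT\xi)(X-I)$. So the operators (3.2) formed from $\Delta^\flat$ have numerical ranges in $K$. For large $T$, those formed from $\Delta$ have numerical ranges in $S_\theta$.

The rate conditions now follow from
$$
e^{2a\tau}\Delta-\Delta_\tau=\int_0^\tau e^{2a(\tau-\sigma)}(2a\Delta-\dot\Delta)_\sigma\,d\sigma,\qquad
e^{2b\tau}\Delta_\tau-\Delta=\int_0^\tau e^{2b\sigma}(2b\Delta+\dot\Delta)_\sigma\,d\sigma .\qquad ∎
$$

**Proposition 3.3.** Let a strict tone set be given. For every sufficiently close tone set $(\omega_k',u_k',y_k')$ with distinct rational frequencies, some $\Delta\in\mathfrak D(\alpha,\beta;a,b)$ of the form (3.3) maps $\sum_k u_k'e^{j\omega_k't}$ to $\sum_k y_k'e^{j\omega_k't}$ in steady state.

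*Proof.* Take $X$ from Lemma 3.1, and stack the new vectors as $u'$ and $y'$. The matrix $X+(y'-Xu')u'^*/|u'|^2$ is close to $X$, has the required symmetry, and maps $u'$ to $y'$. It is admissible for the new frequencies, so Lemma 3.2 applies. ∎

## 4. Small Phase Theorem with Rate Bounds

Let $\boldsymbol\Delta$ be the set of all
$$
\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_d),\qquad \Delta_i\in\mathfrak D(\alpha_i,\beta_i;a_i,b_i),
$$
with block sizes $n_i$ summing to $n$. Each sector satisfies $\alpha_i<0<\beta_i$ and $\beta_i-\alpha_i<\pi$. Let $\mathbf M$ be the set of functions
$$
M(\omega)=\mathrm{diag}\big(e^{j\gamma_i\,\mathrm{sgn}\,\omega}\,m_i(\omega)I_{n_i}\big),
$$
where $m_i$ belongs to the cone $\mathfrak M$ of block $i$. Define $\mathbf M_\Omega$ in the same way from $\mathfrak M_\Omega$. Lemma 2.2 gives
$$
\mathrm{Re}\langle Mu,\Delta u\rangle\ge0\qquad(\Delta\in\boldsymbol\Delta,\ M\in\mathbf M,\ u,Mu\in\mathcal L_2). \tag{4.1}
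$$

From now on, $G\in\mathcal{RH}_\infty^{n\times n}$ and **no block row of $G$ is identically zero**. The system $G$ may be singular or strictly proper. Let $\Omega_G$ be the set of nonzero frequencies at which no block row vanishes. It omits only finitely many points.

**Theorem 4.1 (Completeness of the multipliers).** Let $\Pi(\omega)$ be a bounded continuous Hermitian $2n\times2n$ function with $\Pi(-\omega)=\overline{\Pi(\omega)}$. The following are equivalent.

(i) $\langle x,\Pi x\rangle\ge0$ for all $x=(v,\Delta Gv)$ with $v\in\mathcal L_2$ and $\Delta\in\boldsymbol\Delta$.

(ii) The same holds for all finite-dimensional periodic $\Delta\in\boldsymbol\Delta$.

(iii) There is $M\in\mathbf M$ such that, at every $\omega\ne0$,
$$
\Pi\ \ge\ N_M:=\begin{bmatrix}0&(MG)^*\\ MG&0\end{bmatrix}. \tag{4.2}
$$

*Proof.* The largest eigenvalue of $N_M$ is $\|MG\|$, so (4.2) bounds $MG$. Thus (4.1) applies to $u=Gv$, and (iii) implies (i). Clearly (i) implies (ii). Suppose that (iii) fails.

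*Step 1: finitely many frequencies.* At a point of $\Omega_G$, a bound on $MG$ bounds every $m_i$. If (4.2) had a solution in $\mathbf M_\Omega$ for every finite symmetric $\Omega\subset\Omega_G$, property 3 and continuity would give (iii). Fix such an $\Omega$ on which there is no solution.

*Step 2: separation.* Consider the Hermitian tuples $(H_\omega)_{\omega\in\Omega}$ for which some $M\in\mathbf M_\Omega$ satisfies $H_\omega\le\Pi(\omega)-N_M(\omega)$ on $\Omega$. They form a convex set that omits $0$. The set is closed, since a bound on $H$ bounds $M$. Hence there are Hermitian $Z_\omega$ with $\sum_\omega\mathrm{tr}(Z_\omega H_\omega)\le-1$ on this set.

We may subtract any positive semidefinite tuple from $H$, and we may scale $M$. Therefore
$$
Z_\omega\ge0,\qquad \sum_\omega\mathrm{tr}(Z_\omega\Pi(\omega))<0,\qquad \sum_\omega\mathrm{tr}(Z_\omega N_M(\omega))\ge0\quad(M\in\mathbf M_\Omega).
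$$
By property 2, replacing $Z_\omega$ with $Z_\omega+\overline{Z_{-\omega}}$ preserves these relations. Decompose the resulting matrices into rank-one terms $x_kx_k^*$ in conjugate pairs, with $x_k=(v_k,y_k)$ attached to the frequency $\omega_k$. With $u_k=G(j\omega_k)v_k$, we get
$$
\sum_kx_k^*\Pi(\omega_k)x_k<0,\qquad \mathrm{Re}\sum_k(M(\omega_k)u_k)^*y_k\ge0\quad(M\in\mathbf M_\Omega). \tag{4.3}
$$

*Step 3: strictness.* Append one small conjugate pair of tones, at frequencies in $\Omega$, for which $y_k=u_k$ has no zero block. The first inequality in (4.3) persists. By property 1 and $|\gamma_i|<\theta_i$, the second becomes strict for every nonzero $M$.

Since $\mathbf M_\Omega$ is a closed finite-dimensional cone, both strict inequalities survive small changes of the $v_k$. As $\Omega\subset\Omega_G$, such a change can make every block of every $u_k$ nonzero. Each of the $d$ blocks now carries a strict tone set.

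Move the frequencies slightly to distinct rational values, keeping $v_k,y_k$ fixed and $u_k=G(j\omega_k)v_k$. The first inequality in (4.3) still holds. Proposition 3.3 gives a finite-dimensional periodic $\Delta\in\boldsymbol\Delta$ such that $\Delta G$ maps $\sum_k v_ke^{j\omega_kt}$ to $\sum_k y_ke^{j\omega_kt}$ in steady state.

*Step 4: finite-energy signals.* Take a real scalar $\chi$ with $\|\chi\|_2=1$, and put
$$
\chi_L(t)=L^{-1/2}\chi(t/L),\qquad v^L=\chi_L\sum_kv_ke^{j\omega_kt}.
$$
For a bounded continuous multiplier $F$, dominated convergence gives $F(\chi_Le^{j\omega t})-F(\omega)\chi_Le^{j\omega t}\to0$ in $\mathcal L_2$ as $L\to\infty$. By (3.3), $\Delta G$ is built from such multipliers and modulations. Thus $x^L=(v^L,\Delta Gv^L)$ differs from $\chi_L\sum_kx_ke^{j\omega_kt}$ by $o(1)$. Distinct tones are asymptotically orthogonal, so
$$
\langle x^L,\Pi x^L\rangle\to\sum_kx_k^*\Pi(\omega_k)x_k<0 .
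$$
Hence (ii) fails. ∎

With $G=I$, the theorem describes every IQC with a bounded continuous weight that holds on $\boldsymbol\Delta$.

The feedback system $G\#\Delta$ is *stable* if $I+\Delta G$ has a bounded causal inverse. All four closed-loop maps are then bounded and causal.

**Theorem 4.2 (Small phase theorem with rate bounds).** For $\rho>0$, the following are equivalent.

(a) For every $\Delta\in\boldsymbol\Delta$, the system $G\#\Delta$ is stable and $\|G(I+\Delta G)^{-1}\|\le1/\rho$.

(b) The same holds for every finite-dimensional periodic $\Delta\in\boldsymbol\Delta$.

(c) There is $M\in\mathbf M$ such that, at every $\omega\neq0$,
$$
MG+(MG)^*\ \ge\ (MG)^*(MG)+\rho^2G^*G. \tag{4.4}
$$

*Proof.* Take
$$
\Pi=\begin{bmatrix}I-\rho^2G^*G&I\\ I&I\end{bmatrix}.
$$
By a Schur complement, (4.2) is equivalent to (4.4). The inequality $\langle x,\Pi x\rangle\ge0$ reads
$$
\rho\|Gv\|\le\|(I+\Delta G)v\|. \tag{4.5}
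$$
So (b) implies (c) by Theorem 4.1. Clearly (a) implies (b).

Assume (c). Then (4.5) holds for $\lambda\Delta$ for all $\lambda\in[0,1]$, and therefore
$$
\|v\|\le(1+\|\Delta\|/\rho)\,\|(I+\lambda\Delta G)v\| .
$$
Whenever $I+\lambda\Delta G$ has a bounded causal inverse, this bounds the norm of the inverse. A Neumann series then extends causal invertibility over a step in $\lambda$ of fixed length. Starting at $\lambda=0$, we reach $\lambda=1$. The gain bound is (4.5). ∎

We call $G$ *uniformly robustly stable* if (a) holds for some $\rho>0$. The worst-case gain is then the reciprocal of the largest $\rho$ for which (4.4) is solvable.

On a finite set $\Omega$, condition (4.4) says that $\begin{bmatrix}I-MG\\ \rho G\end{bmatrix}$ is a contraction. Together with (2.2) for each $e^{\pm j\theta_i}m_i$, this is a finite LMI. By property 3, the largest feasible $\rho$ decreases to the exact value along any increasing sequence of finite subsets of $\Omega_G$ with dense union.

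When even the non-strict form of the condition fails, a single uncertainty destroys stability.

**Proposition 4.3.** Suppose that no nonzero $M\in\mathbf M$ makes $MG$ accretive at all $\omega\neq0$. Then, for some finite-dimensional periodic $\Delta\in\boldsymbol\Delta$, the unforced loop has a nonzero periodic solution, and $G\#\Delta$ is unstable.

*Proof.* Normalize the multipliers by $\sum_i\mathrm{Re}\,m_i(\omega_0)=1$ at a fixed $\omega_0\in\Omega_G$. By properties 1 and 3, there is a finite symmetric $\Omega\subset\Omega_G$, containing $\omega_0$, on which no normalized $M\in\mathbf M_\Omega$ makes $MG$ accretive.

These multipliers form a compact convex set. Separating the Hermitian parts of $MG$ from the positive semidefinite cone gives $Z_\omega\ge0$ with
$$
\mathrm{Re}\sum_{\omega\in\Omega}\mathrm{tr}\big(Z_\omega M(\omega)G(j\omega)\big)<0\qquad\text{for all nonzero }M\in\mathbf M_\Omega .
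$$
Symmetrize and decompose the $Z_\omega$ into terms $v_kv_k^*$, and set $y_k=-v_k$. The second inequality in (4.3) is already strict. Carry out the perturbations of Step 3 while keeping $y_k=-v_k$. The resulting $\Delta$ satisfies $(I+\Delta G)\sum_kv_ke^{j\omega_kt}=0$. By Step 4, $I+\Delta G$ is not bounded below. ∎

## 5. Interpretation through the Phase Response

In this section the sectors are symmetric, so $\gamma_i=0$. Condition (4.4) is convex in $M$ and invariant under $M\mapsto M^\sharp$. We may therefore assume $M(-\omega)=\overline{M(\omega)}$. We begin with the two extreme rates.

**Corollary 5.1 (Arbitrarily fast variation).** Let all $a_i=b_i=\infty$. Then $G$ is uniformly robustly stable if and only if
$$
DG+G^*D\ge\epsilon G^*G
$$
at all frequencies, for some $\epsilon>0$ and some constant $D=\mathrm{diag}(d_iI_{n_i})\ge0$.

*Proof.* The symmetric multipliers are exactly these matrices $D$, so (4.4) gives the inequality. Conversely, a small positive multiple of $D$ satisfies (4.4) for some $\rho>0$. ∎

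For one block, this is output strict passivity, however small $\theta>0$ is.

**Corollary 5.2 (Arbitrarily slow variation).** Let $G(j\omega)$ be nonsingular on $[0,\infty]$. Then $G$ is uniformly robustly stable for some positive rate bounds if and only if, at each $\omega\in[0,\infty]$, there are scalars $m_i\in S_{\pi/2-\theta_i}$ that make $\mathrm{diag}(m_iI_{n_i})\,G(j\omega)$ strictly accretive.

*Proof.* Under (4.4), $M$ is bounded and $MG$ is uniformly strictly accretive. Taking limit points at $0$ and $\infty$ proves necessity.

Conversely, conjugation and a partition of unity give such $m_i$ as continuous functions on $\mathbb R\cup\{\infty\}$. Add a small positive constant and approximate. We may then assume that each $m_i$ is a Laurent polynomial in $Z=(1-j\omega)/(1+j\omega)$, with $\mathrm{Re}(e^{\pm j\theta_i}m_i)>0$ on the unit circle.

Let all rate bounds equal $\nu<1/2$, and use the norm $\|\cdot\|_P$ of Lemma 2.2. By (2.1), $|\mathrm{Re}\langle v,P\dot v\rangle|\le\nu\|v\|_P^2$ whenever $v,\dot v\in\mathcal L_2$. Since $Z(v+\dot v)=v-\dot v$, we obtain
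$$
\|Z^{\pm1}\|_P^2\le\frac{1+2\nu}{1-2\nu}.
$$
By the polar decomposition, $Z$ is within $O(\nu)$ of an operator that is unitary in this norm, uniformly in $P$. So for small $\nu$ the operators $e^{\pm j\theta_i}m_i$ are accretive in this norm, and (4.1) holds.

A small positive multiple of $M$ satisfies (4.4) for some $\rho>0$. The proof of stability in Theorem 4.2 used only (4.1) and (4.4). ∎

For one block, this condition says that $G$ is frequency-wise sectorial with $\Phi_\infty(G)\subset(-\pi+\theta,\pi-\theta)$. This is the small phase condition of [5]. The next result gives an explicit answer between the extremes.

**Theorem 5.3 (Graphical test).** Consider one block in $\mathfrak D(-\theta,\theta;a,\infty)$ with $a<\infty$, and put $\kappa=1-2\theta/\pi$. Let $G$ be frequency-wise sectorial, or let $G$ be SISO with $G(0)>0$ and no finite zeros on the imaginary axis. Uniform robust stability implies
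$$
|\phi_i(G(j\omega))|<\frac\pi2+\kappa\arctan\frac\omega a\qquad\text{for all }i\text{ and }0\le\omega<\infty. \tag{5.1}
$$
If $\overline\phi(G(j\omega))\le\theta$ for all $\omega\ge0$, then (5.1) is also sufficient.

*Proof.* By the identity theorem, the multipliers are exactly the functions $m(\omega)=h(a+j\omega)$ with $h:\mathbb C_+\to S_{\kappa\pi/2}$ analytic.

A symmetric solution of (4.4) has $h$ positive on the positive real axis, so $h^{1/\kappa}$ is positive real. By the Schwarz–Pick lemma, $h^{1/\kappa}$ does not increase hyperbolic distance to that axis. Hence $|\angle h(s)|\le\kappa|\angle s|$, and
$$
|\angle m(\omega)|\le\kappa\arctan(\omega/a).
$$
By (4.4), $mG$ is strictly accretive at every finite frequency. Continuity from $\omega=0$ gives $|\phi_i(G)+\angle m|<\pi/2$, which proves (5.1).

For sufficiency, consider the multipliers
$$
m_\delta(\omega)=\Big(\frac{a+j\omega}{1+\delta(a+j\omega)}\Big)^\kappa,\qquad\delta\ge0 .
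$$
For $0\le\omega<\infty$ we have $0\le\angle m_\delta<\pi/2-\theta$, so $\overline\phi(G)+\angle m_\delta<\pi/2$.

Suppose first that $G$ is frequency-wise sectorial. The phases of the real matrix $G(\infty)$ are centered at a multiple of $\pi$, which must be $0$ by (5.1). Thus $\underline\phi(G)>-\pi/2$ on some interval $[\omega_1,\infty]$. On $[0,\omega_1]$, the angle $\angle m_\delta$ tends uniformly to $\kappa\arctan(\omega/a)$ as $\delta\to0$. For small $\delta>0$, the continuous function $m_\delta G$ is therefore strictly accretive on $[0,\infty]$. A small positive multiple of $m_\delta$ satisfies (4.4) for some $\rho>0$.

The remaining case is a strictly proper SISO system. Its phase tends to $-q\pi/2-z\pi$, where $q$ is the relative degree and $z$ counts the zeros in $\mathbb C_+$. Condition (5.1) forces $q=1$ and $z=0$. The phase of $m_0G$ then tends to $-\theta$ and stays in a compact subset of $(-\pi/2,\pi/2)$. Since $m_0G$ and $G/m_0$ are bounded, there is $\epsilon>0$ with
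$$
\mathrm{Re}(m_0G)\ge\epsilon\,(|m_0G|^2+|G|^2).
$$
A small positive multiple of $m_0$ again satisfies (4.4). ∎

For $\kappa=1$, the multipliers $h(s+a)$ are the shifted positive real multipliers of the classical criteria for gains with $\dot k\le2ak$ [3, 6]. Theorem 4.2 shows that their sectored versions are complete for dynamic uncertainty with any phase tolerance $0<\theta<\pi/2$.

## 6. Extension to Phases Defined by Real and Reactive Power

Definition 2.1 uses complex inputs. The time-domain phase of [4, 5] uses real inputs and the Hilbert transform. The two definitions agree on LTI systems.

Let $Q$ be the orthogonal projection onto positive frequencies. For real $u$, the number $2\langle Qu,\Delta u\rangle$ is the complex power, whose real and imaginary parts are the real and reactive power. Let $\mathfrak D_+(\alpha,\beta)$ consist of the systems with
$$
e^{-j\gamma}\langle Qu,\Delta u\rangle\in S_\theta\qquad\text{for all real }u\in\mathcal L_2 .
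$$
No rate bound is imposed.

**Theorem 6.1.** Let the blocks range over $\mathfrak D_+(\alpha_i,\beta_i)$, where $\alpha_i<0<\beta_i$ and $\beta_i-\alpha_i<\pi$. Theorems 4.1 and 4.2 and Proposition 4.3 remain true with the multipliers
$$
M(\omega)=\mathrm{diag}(c_iI_{n_i})\ \ (\omega>0),\qquad M(-\omega)=\overline{M(\omega)},\qquad e^{-j\gamma_i}c_i\in S_{\pi/2-\theta_i}.
$$

*Proof.* For real $u$,
$$
\langle Mu,\Delta u\rangle=2\sum_i\mathrm{Re}\big(\bar c_i\langle Qu_i,\Delta_iu_i\rangle\big)\ge0 .
$$
Since $M$ and $\Delta$ are real operators, (4.1) follows for complex $u$. These multipliers form a closed finite-dimensional convex cone, so the compactness and separation arguments of Section 4 apply unchanged. It remains to prove Proposition 3.3 for the new class.

For one block, (3.1) now says that $e^{-j\gamma}\sum_{k>0}u_k^*y_k$ lies in the interior of $S_\theta$. Apply the proof of Lemma 3.1 with $a=b=\infty$ to the positive indices alone, omitting the symmetrization. It gives $X^+$ mapping $(u_k)_{k>0}$ to $(y_k)_{k>0}$, with the numerical range of $e^{-j\gamma}X^+$ in the interior of $S_\theta$. Nearby data are handled by a rank-one correction of $X^+$.

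Use $X=\mathrm{diag}(X^+,\overline{X^+})$ in Lemma 3.2. Then $\Delta^\flat$ commutes with $Q$. For real $u$ of unit norm we have $\|Qu\|^2=1/2$, so
$$
e^{-j\gamma}\langle Qu,\Delta^\flat u\rangle=\langle Qu,R\Delta^\flat Qu\rangle\in\tfrac12K .
$$
Since $\|\Delta-\Delta^\flat\|\to0$, we get $\Delta\in\mathfrak D_+(\alpha,\beta)$ for large $T$. ∎

For one block, $G$ is therefore uniformly robustly stable if and only if there are $\epsilon>0$ and a single angle $\eta\in[\beta-\pi/2,\alpha+\pi/2]$ with
$$
e^{j\eta}G(j\omega)+e^{-j\eta}G(j\omega)^*\ge\epsilon\,G(j\omega)^*G(j\omega)\qquad(\omega\ge0).
$$
This is the type of inequality tested by the sectored real lemma of [5]. For frequency-wise sectorial $G$, it says that $\Phi_\infty(G)$ lies in $(-\pi-\alpha,\pi-\beta)$ and has length less than $\pi$. Thus the half-plane restriction in the time-domain theory of [4, 5] cannot be removed, even for finite-dimensional periodic uncertainty.

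**Example.** The system in Example 1 of [5] has the reported sector $\Phi_\infty(G)\approx[-135^\circ,49^\circ]$. By the small phase theorem of [5], it tolerates every LTI uncertainty covered there with phases within $\pm40^\circ$. Its phase spread exceeds $180^\circ$, so no nonzero constant multiple of it is accretive at all positive frequencies. By Theorem 6.1 and Proposition 4.3, for every $\theta\in(0,\pi/2)$, some finite-dimensional periodic $\Delta\in\mathfrak D_+(-\theta,\theta)$ destabilizes it.

## 7. Conclusion

We have determined uniform robust stability and the worst-case closed-loop gain for structured, causal, linear uncertainty with prescribed phase and rate bounds. For one block with a symmetric sector, the condition runs from output strict passivity at infinite rate to the frequency-wise small phase condition at slow rates. The latter limit was proved for $G$ nonsingular on the extended imaginary axis.

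The converse uses full dynamic blocks of unrestricted order, and sectors with zero in their interior. It makes no necessity claim for memoryless gains or repeated blocks. At general finite rates the test is a convergent sequence of LMIs, and we do not know whether a single LMI suffices.

## References

[1] J. Agler and J. E. McCarthy, Nevanlinna–Pick interpolation on the bidisk, *J. Reine Angew. Math.*, 506 (1999).

[2] T. Andô, On a pair of commutative contractions, *Acta Sci. Math. (Szeged)*, 24 (1963).

[3] R. W. Brockett and L. J. Forys, On the stability of systems containing a time-varying gain, *Proc. 2nd Allerton Conference*, 1964.

[4] C. Chen, D. Zhao, W. Chen, S. Z. Khong, and L. Qiu, Phase of nonlinear systems, arXiv:2012.00692.

[5] W. Chen, D. Wang, S. Z. Khong, and L. Qiu, A phase theory of MIMO LTI systems, arXiv:2105.03630.

[6] M. Freedman and G. Zames, Logarithmic variation criteria for the stability of systems with time-varying gains, *SIAM J. Control*, 6 (1968).

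[7] U. Jönsson and A. Rantzer, Systems with uncertain parameters: time-variations with bounded derivatives, *Internat. J. Robust Nonlinear Control*, 6 (1996).

[8] S. Z. Khong and C.-Y. Kao, Converse theorems for integral quadratic constraints, *IEEE Trans. Automat. Control*, 66 (2021).

[9] S. Z. Khong, X. Mao, L. Qiu, and A. Ringh, On the real angular stability radius for sectorial matrices, arXiv:2608.30843.

[10] H. Köroğlu and C. W. Scherer, Robust performance analysis for structured linear time-varying perturbations with bounded rates-of-variation, *IEEE Trans. Automat. Control*, 52 (2007).

[11] A. Megretski and A. Rantzer, System analysis via integral quadratic constraints, *IEEE Trans. Automat. Control*, 42 (1997).

[12] A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, *J. Math. Systems Estim. Control*, 3 (1993).

[13] G. Meinsma, T. Iwasaki, and M. Fu, When is (D,G)-scaling both necessary and sufficient, *IEEE Trans. Automat. Control*, 45 (2000).

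[14] K. Poolla and A. Tikku, Robust performance against time-varying structured perturbations, *IEEE Trans. Automat. Control*, 40 (1995).

[15] A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, Gain and phase type multipliers for feedback robustness, arXiv:2203.11837.

[16] J. S. Shamma, Robust stability with time-varying structured uncertainty, *IEEE Trans. Automat. Control*, 39 (1994).

[17] M. K. Sundareshan and M. A. L. Thathachar, $L_2$-stability of linear time-varying systems: conditions involving noncausal multipliers, *IEEE Trans. Automat. Control*, 17 (1972).

[18] L. Woolcock and R. Schmid, Phase robustness analysis for structured perturbations in MIMO LTI systems, arXiv:2412.13390.

[19] X. Yang, W. Chen, and L. Qiu, The θ-symmetric SRG with applications to stability of cactus dynamic networks, arXiv:2608.12591.
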